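\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[textwidth=7in,textheight=9in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{The Best Performance Obtainable in Polynomial Time\\ for Restless Bandits with Linear Gaussian Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rewards of a bandit are outputs of one linear Gaussian dynamical system, each action earns a reward and also affects how well later rewards can be predicted. We determine how much of the optimal reward an efficient algorithm can collect in this environment. Let $\kappa$ be the ratio of the reward variance to the measurement noise variance. For every fixed number of actions $k\ge2$, the best approximation ratio has order $\sqrt\kappa$. A polynomial-time learner attains the ratio $O(\sqrt\kappa)$ against the optimal non-myopic policy, without knowing the system, its dimension or a window size. Conversely, the ratio $\kappa^{1/2-\epsilon}$ is NP-hard. Every ratio $o(\sqrt\kappa)$ is W[1]-hard, so it is not rescued by a running time that depends arbitrarily on $\kappa$. Both lower bounds hold for a known time-invariant system with only two actions and a nilpotent state matrix. In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy approaches the optimal regret at a polynomial rate.
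\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly picks one of $k$ actions and sees the reward of that action alone. Gornet and Sinopoli \cite{GS} studied the case where all rewards are noisy measurements of the hidden state of a Linear Gaussian Dynamical System (LGDS). The reward of one action then carries information about the future rewards of the others. Their algorithm fits $k^{s+1}$ linear predictors on a window of $s$ past rewards, and its regret bound is linear in the horizon. They left three questions open: how the action sequence affects prediction, how to select the window, and what the best obtainable performance is.

The first and third questions are linked. A well-chosen action sequence may allow disturbances in different rounds to cancel, exposing a signal that is otherwise hidden. We show that such sequences are worth at most a factor $O(\sqrt\kappa)$ over probing at random. We also show that, under standard complexity assumptions, no efficient method improves on this order.

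\medskip
\noindent\textbf{Our Contributions:}
\begin{itemize}
\item We prove that random probes retain an $\Omega(1/(k\sqrt\kappa))$ fraction of the signal available to an observer of all actions. (See Section \ref{sec:predict}.)
\item We give a polynomial-time learner whose only input is $k$. Up to a sublinear term, it earns a fraction $1/(22k\sqrt{\kappa\ln k})$ of the reward of the optimal policy that knows the system. (See Section \ref{sec:algo}.)
\item Our main result is that the order $\sqrt\kappa$ is optimal, already for two actions and a known system. In the strongest form of this result, $\kappa$ does not grow with the size of the graph being encoded. (See Section \ref{sec:hard}.)
\end{itemize}

\noindent\textbf{Related Work}

\noindent The closest work is by Gornet, Mo and Sinopoli \cite{GMS}, who take the LGDS to be known. They show that the separation principle fails and that dynamic programming leads to nonconvex problems. They also bound performance using an observer of all actions, a comparison we borrow. They prove neither a complexity lower bound nor an approximation ratio. Learning with a latent autoregressive state is studied in \cite{Trella}. For independent finite Markov arms, \cite{Ortner} obtains square-root regret against the optimal policy, without an efficiency guarantee.

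General restless bandits are PSPACE-hard \cite{PT}, with a growing number of arms whose transitions depend on the action. Constant ratios \cite{GuhaMS} and indexability \cite{DS} are known for special classes of independent arms. Hardness results for Kalman sensor selection and scheduling \cite{Ye,Tz} use a growing number of sensors. In our setting there are two actions, neither affects the state, and all rounds are statistically alike. A hard problem therefore cannot be written into the action set or into particular rounds, and this is the main obstacle.

Several ingredients have precedents. Treating random sampling as amplitude modulation goes back to Parzen \cite{Parzen}, and Lemma \ref{lem:window} is the mutual information argument of \cite{SKLV}. Our intermediate problem is a circulant relative of robust nonsingularity \cite{PR}. The embedding of cliques into circulant graphs is due to \cite{CGV}. Decoding by squared Fourier coefficients follows H\aa stad \cite{Hastad}, and linear encodings were used for parameterized gaps by Lin \cite{Lin}.

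\section{Problem Formulation}

The rewards of the actions $a\in[k]$, $k\ge2$, are generated by
\begin{equation}\label{eq:lgds}
z_{t+1}=\Gamma z_t+\xi_t,\qquad X_t(a)=\langle c_a,z_t\rangle+\eta_t(a).
\end{equation}
Here $z_t\in\R^d$, and the noises $\xi_t\sim\mathcal N(0,Q)$ and $\eta_t(a)\sim\mathcal N(0,\sigma^2)$ are all independent. In round $t$ a policy chooses $A_t$, using its past observations and independent randomness, and observes $X_t=X_t(A_t)$. Only one action is observed per round, so giving each action its own measurement noise does not change the model of \cite{GS}.

\begin{assumption}\label{ass}
We have $\rho(\Gamma)<1$ and $\sigma>0$, and $(z_t)_{t\in\Z}$ is stationary.
\end{assumption}

Strict stability also follows from the controllability and bounded covariance assumed in \cite{GS}. Define
\[
C_{ab}(h)\triangleq\E[X_0(a)X_{-h}(b)],\qquad v^2\triangleq\max_aC_{aa}(0),\qquad
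\kappa\triangleq\frac{v^2}{\sigma^2},\qquad \tau\triangleq\max_{a,b}\sum_{h\in\Z}\frac{C_{ab}(h)^2}{v^4}.
\]
Thus $\kappa$ is one plus the signal-to-noise ratio, and $\tau$ is a correlation time. The value of a policy and its regret in the sense of \cite{GS} are
\[
V_n\triangleq\sum_{t=1}^n\E[X_t],\qquad R_n\triangleq n\,\E\max_a\langle c_a,z_0\rangle-V_n .
\]
All rewards have mean zero, so $V_n$ is exactly the regret saved relative to uniformly random play. Let $V_n^*$ and $R_n^*$ be the optimal value and regret over all policies that know the system. Restarting a policy shows that $V_n^*$ is superadditive. Hence the optimal reward rate is
\[
g^*\triangleq\lim_n V_n^*/n=\sup_n V_n^*/n .
\]

\section{Predicting the Reward from Random Probes}\label{sec:predict}

Let each round independently be a \emph{probe} with probability $1/2$. In a probe the action is uniformly random. For a window size $s$, let $S$ be the set of pairs (round, action) probed in the last $s$ rounds, and let $X_S$ be the vector of their rewards. The set $S$ is independent of the reward process.

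Fix an action $a$ and put $\Delta=X_t(a)-X_t(1)$. For a given set $S$, let $\psi(S)$ be the standard deviation of $\E[\Delta\mid X_S]$. Let $\psi_s$ be the same quantity when all $k$ rewards of each of the last $s$ rounds are observed, with $s=\infty$ allowed. The next two lemmas are proved in Appendix \ref{app:predict}.

\begin{lemma}\label{lem:thin}
For every finite $s\ge 1$, $\ \E\,\psi(S)\ge\psi_s/(3k\sqrt\kappa)$.
\end{lemma}

\begin{lemma}\label{lem:window}
For every finite $s\ge 1$, $\ \psi_\infty^2-\psi_s^2\le4v^2d\ln(sk\kappa)/s$.
\end{lemma}

By Lemma \ref{lem:window}, a single slowly growing schedule of window sizes works for all systems.

\subsection{Learning the Predictor}

Set $Y_i(a)=2kX_i$ if round $i$ is a probe of action $a$, and $Y_i(a)=0$ otherwise. At round $t$, unbiased estimates of the covariances are
\begin{equation}\label{eq:est}
\hat C_{ab}(h)=\frac1{t-1-h}\sum_{i=h+1}^{t-1}Y_i(a)Y_{i-h}(b)\quad(1\le h\le s),\qquad
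\hat C_{aa}(0)=\frac1{t-1}\sum_{i=1}^{t-1}\frac{Y_i(a)^2}{2k}.
\end{equation}
The best prediction of $X_t(a)$ from the probes is
\begin{equation}\label{eq:pred}
\mu_S(a)=\Cov(X_t(a),X_S)\,\Cov(X_S)^{-1}X_S .
\end{equation}
Let $\hat\mu_S(a)$ be obtained by substituting \eqref{eq:est} into \eqref{eq:pred}, with a pseudoinverse if needed. The same $k^2s+k$ estimates serve every set $S$.

\section{The Probe-and-Regress Algorithm}\label{sec:algo}

Algorithm \ref{alg} uses the remaining rounds to exploit $\hat\mu_S$. It does so through a softmax, so that small estimation errors have a small effect even when predictions are nearly tied.

\begin{algorithm}[h]
\textbf{Input:} the number of actions $k$\\
\For{$t=1,2,\dots$}{
Toss a fair coin to decide whether round $t$ is a probe\\
\eIf{round $t$ is a probe, or $t\le2$}{Draw $A_t$ uniformly from $[k]$}{
Compute $\hat\mu_S(a)$ for all $a\in[k]$, with window size $s=\lfloor t^{1/8}\rfloor$\\
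Draw $A_t=a$ with probability proportional to $\exp\left(t^{1/16}\hat\mu_S(a)\right)$}
Observe $X_t$}
\caption{Probe-and-Regress}\label{alg}
\end{algorithm}

\subsection{Regret Performance}

The following guarantee is proved in Appendix \ref{app:algo}.

\begin{theorem}\label{thm:algo}
Algorithm \ref{alg} uses $\poly(k,t)$ arithmetic operations in round $t$. For every system satisfying Assumption \ref{ass} and every $n$,
\[
V_n\ \ge\ \frac{V_n^*}{22k\sqrt{\kappa\ln k}}-\poly(k,d,\kappa,\tau,v)\,n^{19/20}.
\]
\end{theorem}

For two actions the ratio is at most $37\sqrt\kappa$, whatever the dimension and the dynamics.

\section{Limits on the Best Obtainable Performance}\label{sec:hard}

We now give the algorithm a complete rational description of the system, of length $|I|\ge d$. Let $\mathcal M$ be the class of systems with $k=2$, $\Gamma$ nilpotent, $(\Gamma,Q^{1/2})$ controllable and $2\le v^2\le4$. In this class $\tau\le2d$.

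Let $\alpha(\kappa)\ge1$ be nondecreasing and computable. An \emph{$\alpha$-approximation} outputs a number in $[g^*/\alpha(\kappa),\,g^*]$ in time $\Phi$. An \emph{$\alpha$-competitive policy} is also given $n$, runs in time $\Phi\cdot\poly(n)$, and guarantees
\[
V_n\ge V_n^*/\alpha(\kappa)-\Phi\, n^{1-c}
\]
for a constant $c>0$. We call either one \emph{polynomial} if $\Phi=\poly(|I|,\kappa)$. We call it \emph{fixed-parameter} if $\Phi=f(\kappa)\poly(|I|)$ for some computable nondecreasing $f$. By Theorem \ref{thm:algo}, Algorithm \ref{alg} is a polynomial $37\sqrt\kappa$-competitive policy on $\mathcal M$.

\begin{theorem}\label{thm:hard}
The following statements hold on the class $\mathcal M$.
\begin{enumerate}[(a)]
\item Let $\alpha(\kappa)=\kappa^{1/2-\epsilon}$ with $0<\epsilon\le1/2$. A polynomial $\alpha$-approximation implies $\mathrm P=\mathrm{NP}$. A polynomial $\alpha$-competitive policy implies $\mathrm{NP}\subseteq\mathrm{BPP}$.
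\item Let $\alpha(\kappa)=o(\sqrt\kappa)$. A fixed-parameter $\alpha$-approximation implies $\mathrm{FPT}=\mathrm W[1]$. A fixed-parameter $\alpha$-competitive policy implies that every problem in $\mathrm W[1]$ has a bounded-error randomized fixed-parameter algorithm.
\end{enumerate}
\end{theorem}

The hypothesis $\mathrm{FPT}\ne\mathrm W[1]$ says that cliques of size $M$ in graphs with $L$ vertices cannot be detected in time $f(M)\poly(L)$ for any computable $f$ \cite{DF}. Duplicating an action extends Theorem \ref{thm:hard} to every fixed $k\ge2$. Theorems \ref{thm:algo} and \ref{thm:hard} therefore identify $\sqrt\kappa$ as the optimal order, with no logarithmic gap.

\begin{remark}
Take $\epsilon=1/2$ in (a). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time policy guarantees $R_n\le R_n^*+\poly(|I|,\kappa)\,n^{1-c}$, even for two actions and a known system.
\end{remark}

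The proof passes through a problem about periodic action sequences. A \emph{pattern instance} $(p,H,\cS)$ consists of a rational symmetric circulant $p\times p$ matrix $H$ with $\|H\|\le1$, and a subspace $\cS\subseteq\R^p$. The subspace consists of the vectors whose discrete Fourier transform is supported on a listed symmetric set of frequencies. For a set $U$ of indices, let $D_U$ denote multiplication by its indicator $\one_U$. We say that the instance is
\begin{itemize}
\item \emph{$\delta$-regular} if $\|(D_U-H)y\|\ge\delta\|y\|$ for all $U\subseteq\Z_p$ and $y\in\cS$;
\item \emph{$(\delta,\sigma)$-singular} if some $U\subseteq \Z_p$ and some nonzero $y\in\cS$ satisfy
\[
\|(D_U-H)y\|\le\sigma\|y\|\qquad\text{and}\qquad\sum_{t\in U}y_t\ge\delta\sqrt p\,\|y\| .
\]
\end{itemize}
The set $U$ will be the rounds in which action 1 is played, and $y$ will be a weighting of the observed rewards that cancels a large disturbance. From here on, $1/\delta$ and $1/\sigma$ are positive integers.

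\begin{lemma}\label{lem:bridge}
Given a pattern instance, $\delta$ and $\sigma$, one can construct an integer $\ell\le d$ and a system in $\mathcal M$ with noise level $\sigma$ such that:
\begin{enumerate}[(i)]
\item if the instance is $\delta$-regular, then $V_n^*\le ng_0$ for all $n$, where $g_0\triangleq21\sigma^2/(\delta\sqrt\ell)$;
\item if it is $(\delta,\sigma)$-singular, then $V_n^*\ge ng_1$ for all multiples $n$ of $2\ell$, where $g_1\triangleq\sigma\delta/(37\sqrt\ell)$.
\end{enumerate}
The construction takes time polynomial in the size of the instance, $1/\delta$ and $1/\sigma$.
\end{lemma}

The gap $g_1/g_0=\delta^2/(777\sigma)$ has order $\delta^2\sqrt\kappa$. We therefore need hard instances in which $\sigma$ can be decreased while $\delta$ stays fixed.

\begin{lemma}\label{lem:np}
Given a graph and an integer $m\ge2$, one can construct in polynomial time a pattern instance and an inverse polynomial $\delta$ with the following properties. If the graph has an $m$-clique, the instance is $(\delta,\sigma)$-singular for every $\sigma$. Otherwise it is $\delta$-regular.
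\end{lemma}

\begin{lemma}\label{lem:w1}
There is a computable $\delta=\delta(M)>0$ for which the following holds. Given a graph $G$, an integer $M\ge2$ and $\sigma$, one can construct a pattern instance in time $\poly(|G|,1/\delta,1/\sigma)$. It is $(\delta,\sigma)$-singular if $G$ has an $M$-clique, and $\delta$-regular otherwise.
\end{lemma}

The point of Lemma \ref{lem:w1} is that $\delta$ depends on neither $G$ nor $\sigma$. We achieve this by representing vertices as frequencies, so that a good action sequence must oscillate at the frequencies of a clique. The three lemmas are proved in Appendices \ref{app:bridge} and \ref{app:patterns}, and Theorem \ref{thm:hard} in Appendix \ref{app:hard}.

\section{Conclusion}

For a fixed number of actions, the best approximation ratio obtainable efficiently in an LGDS bandit has order $\sqrt\kappa$. Random probing with a growing window attains this order. Neither knowledge of the system nor efficient planning of the action sequence improves it in the worst case.

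Three questions remain. We have not determined the optimal dependence on $k$. In our hard systems $g^*$ is only inverse polynomial in $d$, so approximation to a constant additive error is not ruled out. Finally, we have not treated systems with $\rho(\Gamma)=1$, whose reward variance may be unbounded.

\appendix

\section{Proofs of Lemmas \ref{lem:thin} and \ref{lem:window}}\label{app:predict}

\begin{proof}[Proof of Lemma \ref{lem:thin}]
Write $\psi=\psi_s$ and assume $\psi>0$. Let $X\in\R^{ks}$ list all rewards in the window. Put $\Sigma=\Cov(X)\succeq\sigma^2I$, $b=\Cov(X,\Delta)$ and $G=\Sigma^{-1}b$. Then
\[
\psi^2=b^\top G=G^\top\Sigma G\ge\sigma^2\|G\|^2 .
\]

Suppose first that $|b_j|>\psi\sigma$ for some $j$. With probability $1/(2k)$ we have $j\in S$, and then $\psi(S)\ge|b_j|/v\ge\psi/\sqrt\kappa$. The claim follows in this case.

Now suppose $|b_j|\le\psi\sigma$ for all $j$. Define
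\[
\tilde G=2kD_SG,\qquad C=b^\top\tilde G,\qquad B=(\tilde G^\top\Sigma\tilde G)^{1/2}.
\]
Given $S$, the variable $\tilde G^\top X$ is a function of $X_S$, so $\psi(S)\ge|C|/B$, with $0/0=0$. We have $\E\tilde G=G$. The blocks of $\tilde G$ belonging to different rounds are independent, and each has at most one nonzero entry. Bounding the covariance of each block by its second moment gives
\[
\E B^2\le\psi^2+2k\sum_jG_j^2\Sigma_{jj}\le(1+2k\kappa)\psi^2,\qquad
\E C^2\le\psi^4+2k\sum_jG_j^2b_j^2\le(1+2k)\psi^4 .
\]
Two applications of the Cauchy--Schwarz inequality yield
\[
\psi^4=(\E C)^2\le\E\left[|C|/B\right]\,\E\left[|C|B\right]\le\E\psi(S)\cdot(1+2k)\sqrt\kappa\,\psi^3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:window}]
Let $\mathbf X_t=(X_t(a))_{a\in[k]}$ and consider the conditional mutual information $J_j=I(\mathbf X_j;\mathbf X_{<0}\mid\mathbf X_0,\dots,\mathbf X_{j-1})$. By stationarity, $J_j$ is the entropy of $\mathbf X_0$ given the last $j$ rounds minus its entropy given the whole past. It is therefore nonincreasing in $j$. The chain rule and the Markov property give
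\[
sJ_s\le I(\mathbf X_0,\dots,\mathbf X_{s-1};\mathbf X_{<0})\le I(\mathbf X_0,\dots,\mathbf X_{s-1};z_0)\le\tfrac d2\ln(sk\kappa).
\]
For the last step, the covariance of the block is at most $skv^2I$, its covariance given $z_0$ is at least $\sigma^2I$, and the two differ by a matrix of rank at most $d$.

Let $r_s=\Var\Delta-\psi_s^2\le4v^2$ be the residual variance. By data processing, $\frac12\ln(r_s/r_\infty)\le J_s$. Hence $\psi_\infty^2-\psi_s^2=r_s-r_\infty\le r_s\ln(r_s/r_\infty)\le8v^2J_s$.
\end{proof}

\section{Proof of Theorem \ref{thm:algo}}\label{app:algo}

\begin{proof}
The operation count is clear from \eqref{eq:est} and \eqref{eq:pred}.

\emph{The optimal policy.} Let $\mu(a)=\E[X_t(a)\mid\mathbf X_{<t}]$. Choose the action $a$ in the definition of $\Delta$ to maximize $\psi_\infty$. By the Gaussian maximal inequality, every policy satisfies
\begin{equation}\label{eq:upper}
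\E X_t=\E\mu(A_t)\le\E\max_{a'}\left(\mu(a')-\mu(1)\right)\le\psi_\infty\sqrt{2\ln k}.
\end{equation}

\emph{Exact covariances.} Consider a round $t\ge(2\kappa)^5$ that is not a probe, and suppose the softmax used $\mu_S$ in place of $\hat\mu_S$. Its action distribution would depend only on $(S,X_S)$. Its expected reward would thus be at least $\E\max_{a'}\mu_S(a')-t^{-1/16}\ln k$. Given $S$, the predictions are centered Gaussians, so Lemmas \ref{lem:thin} and \ref{lem:window} give
\begin{equation}\label{eq:ideal}
\E\max_{a'}\mu_S(a')\ge\E\max\{\mu_S(a),\mu_S(1)\}=\frac{\E\psi(S)}{\sqrt{2\pi}}
\ge\frac{\psi_\infty-2v\sqrt{d\ln(sk\kappa)/s}}{3\sqrt{2\pi}\,k\sqrt\kappa}.
\end{equation}

\emph{Estimation error.} Each estimate in \eqref{eq:est} has variance $O(k^2\tau v^4/t)$. To see this, condition on the reward process. Each summand is then correlated with at most two others, and its unconditional second moment is at most $12k^2v^4$. The conditional mean is an ordinary sample covariance, whose variance is $O(\tau v^4/t)$ by Isserlis' formula. By Chebyshev's inequality, all estimates are within $t^{-1/3}v^2$ of their targets, except on an event of probability $O(k^4\tau t^{-5/24})$.

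Outside that event, write $\Sigma=\Cov(X_S)$, $b=\Cov(X_S,X_t(a'))$ and $G=\Sigma^{-1}b$, with hats for estimates. We have $\|G\|\le\sqrt\kappa$ and $\|\hat\Sigma-\Sigma\|\le st^{-1/3}v^2\le\sigma^2/2$. Therefore
\[
\|\hat G-G\|=\left\|\hat\Sigma^{-1}\left(\hat b-b-(\hat\Sigma-\Sigma)G\right)\right\|\le4\kappa^{3/2}st^{-1/3}.
\]
The softmax is $2t^{1/16}$-Lipschitz from $\ell_\infty$ to $\ell_1$. Also $\E\|X_S\|^2\le sv^2$ and $\E\max_{a'}X_t(a')^2\le kv^2$. By Cauchy--Schwarz, using $\hat\mu_S$ changes the expected reward by at most
\[
v\sqrt k\left(8v\kappa^{3/2}s^{3/2}t^{1/16-1/3}+O\left(k^2\sqrt\tau\,t^{-5/48}\right)\right)\le\poly(k,\kappa,\tau,v)\,t^{-1/12}.
\]

Probes have expected reward zero and occur with probability $1/2$. Combining this with \eqref{eq:upper}, \eqref{eq:ideal} and $12\sqrt\pi<22$ gives
\[
\E X_t\ge\frac{g^*}{22k\sqrt{\kappa\ln k}}-\poly(k,d,\kappa,\tau,v)\,t^{-1/20}.
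\]
Each round $t<(2\kappa)^5$ costs $O(v\sqrt k)$. Summing over $t$ and using $V_n^*\le ng^*$ completes the proof.
\end{proof}

\section{Proof of Lemma \ref{lem:bridge}}\label{app:bridge}

\subsection{The System}

Let $\Pi$ be the orthogonal projection onto $\cS$, which is circulant. Let $(h_i)_{i=0}^{p-1}$ and $(\pi_i)_{i=0}^{p-1}$ be the first rows of $H\Pi$ and $\Pi$. Both have Euclidean norm at most one. Set
\[
N=100p/\delta,\qquad D=(N+1)p,\qquad\ell=16Dp/\sigma^2 .
\]
With independent standard Gaussian white noises $w,w',w''$, define
\begin{gather*}
m_t=w'_t-\frac1N\sum_{j=1}^N\sum_{i=0}^{p-1}\left(h_iw_{t-i-jp}+\pi_iw'_{t-i-jp}\right),\qquad
\zeta_t=\frac\sigma\ell\sum_{j=0}^{3\ell-1}w''_{t-j},\\
X_t(1)=m_t+w_t+\zeta_t+\eta_t(1),\qquad X_t(2)=m_t+\eta_t(2).
\end{gather*}
Three shift registers realize this as a system \eqref{eq:lgds} with $d=2D+3\ell$. It is nilpotent and controllable, and $2\le v^2\le4$. The common term $m_t$ has mean zero, and $w_t$ is independent of all earlier rewards. So every policy satisfies
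\begin{equation}\label{eq:onlyzeta}
\E X_t=\E\left[\one\{A_t=1\}\,\zeta_t\right].
\end{equation}

For a finitely supported sequence $y$ on $\Z$, put
\[
\bar y_t=\frac1N\sum_{j=1}^Ny_{t+jp},\qquad(\mathsf Hy)_t=\sum_ih_i\bar y_{t+i},\qquad(\mathsf Py)_t=\sum_i\pi_i\bar y_{t+i}.
\]
For any $U\subseteq\Z$, collecting the coefficients of $w$ and $w'$ gives
\begin{equation}\label{eq:cost}
\mathcal E(U,y)^2\triangleq\Var\sum_ty_t\left(m_t+\one_U(t)w_t\right)=\|D_Uy-\mathsf Hy\|^2+\|y-\mathsf Py\|^2 .
\end{equation}
To obtain rational data, round $h$ and $\pi$ with $\ell_1$ error at most $\delta\sigma/100$ each. This changes $\mathcal E(U,y)$ by at most $\delta\sigma\|y\|/50$, and it preserves \eqref{eq:onlyzeta} and membership in $\mathcal M$. In both cases below, we estimate $\mathcal E$ before rounding and then add this error.

\subsection{Regular Instances}

Cut $\Z$ into consecutive blocks of length $p$, and write $y^b\in\R^p$ for the $b$-th block of $y$. Then
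\[
(\mathsf Hy)^b=H\Pi\bar y^b+B(\bar y^{b+1}-\bar y^b),\qquad \bar y^{b+1}-\bar y^b=(y^{b+N+1}-y^{b+1})/N,
\]
where $B$ is the strictly lower triangular part of $H\Pi$. We have $\|B\|\le\|H\Pi\|_F\le\sqrt p$. The same statements hold for $\mathsf P$, with $\Pi$ in place of $H\Pi$.

Let $x$ be the sequence with blocks $x^b=\Pi\bar y^b\in\cS$, and let $H$ act on it blockwise. Both $\|\mathsf Hy-Hx\|$ and $\|\mathsf Py-x\|$ are at most $2\sqrt p\,\|y\|/N\le e$, where $e=\delta\|y\|/50$. By \eqref{eq:cost} and regularity in each block,
\[
\|y-x\|\le\mathcal E+e,\qquad \delta\|x\|\le\|D_Ux-Hx\|\le\|D_Uy-Hx\|+\|y-x\|\le2(\mathcal E+e).
\]
Thus $\delta\|y\|\le3(\mathcal E+e)$. After rounding we still have $\mathcal E(U,y)\ge\delta\|y\|/4$ for all $U$ and $y$. Consequently, along every fixed action sequence, periodic or not, the observed rewards have covariance $\Sigma\succeq(\delta^2/16)I$.

The vector $\gamma$ of covariances between $\zeta_t$ and the earlier observations has at most $3\ell$ nonzero entries, each at most $3\sigma^2/\ell$. So these observations reduce the variance of $\zeta_t$ by
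\[
\gamma^\top\Sigma^{-1}\gamma\le432\,\sigma^4/(\delta^2\ell)\le g_0^2 .
\]

Now take an adaptive policy and condition on its random seed. Each action is a function of the earlier observations. By induction on the rounds, the conditional law of $\zeta_t$ given the history is the Gaussian conditional law for the realized action sequence. Let $\hat\zeta_t$ be its mean. The law of total variance gives $\E\hat\zeta_t^2\le g_0^2$. By \eqref{eq:onlyzeta}, $\E X_t\le\E|\hat\zeta_t|\le g_0$, which proves (i).

\subsection{Singular Instances}

Scale the witness so that $\|y\|^2=p$. Then $\sum_{t\in U}y_t\ge\delta p$. Repeat $U$ and $y$ periodically on rounds $1,\dots,\ell$, and set $y_t=0$ elsewhere. The extended sequence has $\|y\|^2=\ell$. In these rounds play action 1 exactly on $U$, and form $Z=\sum_{t=1}^\ell y_tX_t$.

For $1\le t\le\ell-D$, the two residuals in \eqref{eq:cost} agree with their periodic versions $(D_U-H)y$ and $0$. These rounds contribute at most $\sigma^2\ell$. At most $2D$ other rounds contribute. Each contributes at most $8p$, since $|y_t|$, $|(\mathsf Hy)_t|$ and $|(\mathsf Py)_t|$ are at most $\sqrt p$. So $\mathcal E^2\le2\sigma^2\ell$ before rounding, and $\mathcal E^2\le3\sigma^2\ell$ after it.

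Measurement noise adds $\sigma^2\ell$ to $\Var Z$. The process $\zeta$ adds at most $9\sigma^2\ell$, because its coefficients sum to $3\sigma$. Hence $\Var Z\le13\sigma^2\ell$.

For $1\le i\le\ell<t\le2\ell$ we have $\Cov(\zeta_t,\zeta_i)=(\sigma/\ell)^2(3\ell-t+i)$. The last factor is at least $\ell$, and it varies by at most $p$ within one period. Also $\sum|y_i|\le p$ over one period. Therefore
\[
\Cov(\zeta_t,Z)\ge\frac{\sigma^2}{\ell^2}\cdot\frac\ell p\left(\delta p\ell-p^2\right)\ge\frac{\sigma^2\delta}2 .
\]
In rounds $\ell+1,\dots,2\ell$, play action 1 if $Z>0$ and action 2 otherwise. By \eqref{eq:onlyzeta}, each of these rounds earns
\[
\frac{\Cov(\zeta_t,Z)}{\sqrt{2\pi\Var Z}}\ge\frac{\sigma\delta}{2\sqrt{26\pi\ell}}\ge2g_1 .
\]
The first $\ell$ rounds earn zero in expectation. Repeating this policy proves (ii). \qed

\section{Hard Pattern Instances}\label{app:patterns}

\subsection{A Circulant Test for Cliques}

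Both constructions use the following lemma.

\begin{lemma}\label{lem:test}
Consider a translation-invariant simple graph on a cyclic group $K$ of order $P$, and let $2\le m\le P-3$. Let $B$ be the adjacency matrix of its complement, and define
\[
T=mI-\one\one^\top+P^{-3}B,\qquad H=(I+T)^{-1}.
\]
Let $\mathcal C$ consist of $0$ and all real multiples of indicators of $m$-cliques. Then $\|H\|\le1$ and $\|H^{-1}\|\le2P$, and:
\begin{enumerate}[(i)]
\item if $W$ is an $m$-clique and $y=H^{-1}\one_W$, then $D_Wy=Hy=\one_W$;
\item for all $U\subseteq K$ and $y\in\R^K$, $\ \dist(Hy,\mathcal C)\le3P^5\|(D_U-H)y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Every eigenvalue of $I+T$ is within $P^{-2}$ of $m+1$ or of $m+1-P\le-2$. This gives the norm bounds. For (i), note that $T\one_W$ vanishes on $W$.

For (ii), we first examine the principal submatrix $T_U$. Put $\varepsilon=P^{-3}$.
\begin{itemize}
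\item If $|U|\ne m$, all eigenvalues of $T_U$ have modulus at least $1/2$.
\item If $U$ is an $m$-clique, the kernel of $T_U$ is spanned by $\one_U$, and its other eigenvalues equal $m$.
\item If $|U|=m$ and $U$ is not a clique, write $x=a\one_U/\sqrt m+x'$ with $x'\perp\one_U$. Since $\one_U^\top B\one_U\ge2$ and $\|B_U\|\le m$,
\[
x^\top T_Ux\ge\frac{2\varepsilon}ma^2-2\varepsilon m|a|\|x'\|+(m-\varepsilon m)\|x'\|^2
\ge\frac\varepsilon ma^2+(m-\varepsilon m-\varepsilon m^3)\|x'\|^2\ge P^{-4}\|x\|^2 .
\]
\end{itemize}
In all cases, every $x$ supported on $U$ satisfies $\dist(x,\mathcal C)\le P^4\|T_Ux\|$.

Now take $x=D_Uy$ and $e=x-Hy$. Then $(I+T)e=Tx-(y-x)$, and $y-x$ vanishes on $U$. Hence $\|T_Ux\|\le2P\|e\|$, and $\dist(Hy,\mathcal C)\le(2P^5+1)\|e\|$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:np}}

\begin{proof}
We first make the graph circulant, following \cite{CGV}. Number its vertices $1,\dots,L$ and assume $m\le L$. Put $\Lambda=4L^2$, $\phi(u)=u+\Lambda u^2+\Lambda^2u^3$ and $P=6\phi(L)+1$. A sum of three values of $\phi$, taken modulo $P$, determines the first three power sums of the arguments. It therefore determines the arguments as a multiset.

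Join two elements of $\Z_P$ when their difference is $\phi(u)-\phi(u')$ for an edge $uu'$. Cliques of the original graph map to cliques under $\phi$. Conversely, translate an $m$-clique of the new graph so that it contains $0$. Its other elements correspond to $m-1$ ordered edges $(u,u')$. By uniqueness of triple sums, any two of these agree in one coordinate, and their other coordinates are adjacent. Distinct ordered pairs that pairwise agree in a coordinate must all agree in the same coordinate. Their endpoints thus form an $m$-clique of the original graph.

Take $p=P$, $\cS=\R^P$, $\delta=P^{-7}$ and $H$ from Lemma \ref{lem:test}. If there is no $m$-clique, then $\mathcal C=\{0\}$ and
\[
\|y\|\le2P\|Hy\|\le6P^6\|(D_U-H)y\|,
\]
so the instance is $\delta$-regular. If $W$ is an $m$-clique, take $U=W$ and $y=H^{-1}\one_W$. Then $(D_U-H)y=0$, $\sum_{t\in U}y_t=m$ and $\|y\|\le2P\sqrt m$, so the instance is $(\delta,\sigma)$-singular.
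\end{proof}

\subsection{Proof of Lemma \ref{lem:w1}}

\begin{proof}
Take $M$ copies $V_1,\dots,V_M$ of the vertex set of $G$. Join two vertices in different copies when their originals are adjacent. Then $G$ has an $M$-clique exactly when there are pairwise adjacent $u_1\in V_1,\dots,u_M\in V_M$. Number all the new vertices $1,\dots,L$.

\medskip\noindent\emph{The small group.} Let $\nu_1,\dots,\nu_M$ be the first $M$ odd primes, and let
\[
K=\Z_4\times\Z_{\nu_1}\times\dots\times\Z_{\nu_M}.
\]
This group is cyclic, and its order $P$ depends only on $M$. Give it the graph whose edges are the pairs $\{o+b,o-b\}$ with $o\in K$ and $b=(b_0,\dots,b_M)\in\{\pm1\}^{M+1}$. Replacing $(o_0,b_0)$ by $(o_0+2,-b_0)$ preserves the pair, so we can always take $o_0\in\{0,1\}$. Let $H$ be the matrix of Lemma \ref{lem:test} for this graph and $m=2$. We write $A\lesssim B$ when $A\le P^CB$ for an absolute constant $C$.

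\medskip\noindent\emph{The frequencies.} Let $r$ be an integer chosen below. Put $\Lambda=10rL^3$ and $\theta_u=\sum_{e=0}^3u^e\Lambda^e$. Let $q$ be the least prime exceeding $P+4r\theta_L$.

Suppose $\sum_un_u\theta_u\equiv0\pmod q$, where $\sum_u|n_u|\le4r$ and at most four of the integers $n_u$ are nonzero. The relation then holds in $\Z$. Since $|\sum_un_uu^e|<\Lambda/2$, these sums vanish for $e=0,\dots,3$. The Vandermonde determinant forces every $n_u$ to be zero. For $i\ne i'$, define the following subsets of $\Z_q$:
\begin{align*}
F_i&=\{j\theta_u:\ u\in V_i,\ 1\le|j|\le r\},\\
F_{ii'}&=\{0\}\cup\{j\theta_u+j'\theta_{u'}:\ u\in V_i\text{ and }u'\in V_{i'}\text{ adjacent},\ 1\le|j|,|j'|\le r\}.
\end{align*}
By the preceding argument, a sum $j\theta_u+j'\theta_{u'}$ of elements of $F_i$ and $F_{i'}$ is nonzero and determines $(j,u,j',u')$.

Norms of functions on $\Z_q$ are taken under the uniform probability measure. Suppose $\beta,\beta'$ take values in $\{\pm1\}$, and $f,f'$ are real functions of $L^2$ norm at most one with spectra in $F_i,F_{i'}$. Then
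\begin{equation}\label{eq:product}
\|f-\beta\|_2\le\varepsilon\ \text{ and }\ \|f'-\beta'\|_2\le\varepsilon\quad\Longrightarrow\quad\|ff'-\beta\beta'\|_2\le2\sqrt\varepsilon .
\end{equation}
Indeed, uniqueness of sums gives $\|ff'\|_2=\|f\|_2\|f'\|_2\le1$. Moreover $\|ff'-\beta\beta'\|_1\le2\varepsilon$, so $\langle ff',\beta\beta'\rangle\ge1-2\varepsilon$. Expanding the square proves \eqref{eq:product}.

\medskip\noindent\emph{The instance.} Let $p=Pq$ and identify $\Z_p$ with $K\times\Z_q$. Let $H$ act separately on each fiber $K\times\{x\}$. This operator commutes with translations, so it is circulant on $\Z_p$. Within this proof we use the normalized norm $\|y\|^2=\E_x\sum_{c\in K}y(c,x)^2$.

Define characters of $K$ by $\chi_0(c)=\mathrm i^{c_0}$ and $\chi_i(c)=\exp(\mathrm i\omega_ic_i)$, where $\omega_i=2\pi/\nu_i$. For a character $\chi$, put $y^\chi(x)=\sum_cy(c,x)\chi(c)$. Let $\cS$ consist of the real $y$ that satisfy the restrictions in the middle column below, for $1\le i\ne i'\le M$. The last column evaluates $y^\chi(x)/\chi(o)$ when the fiber of $y$ at $x$ is the indicator of $\{o+b,o-b\}$.
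\[
\begin{array}{c|c|l}
\chi&\text{allowed spectrum of }y^\chi&y^\chi(x)/\chi(o)\\\hline
1&\{0\}&2\\
\chi_0^2&\{0\}&-2\\
\chi_i&\{0\}&2\cos\omega_i\\
\chi_0\chi_i&F_i&-2b_0b_i\sin\omega_i\\
\chi_i\chi_{i'}&F_{ii'}&2\cos\omega_i\cos\omega_{i'}-2b_ib_{i'}\sin\omega_i\sin\omega_{i'}
\end{array}
\]
Conjugate characters carry the same restrictions, and all other characters are unrestricted. By Parseval's identity, $\dist(y,\cS)$ agrees up to a factor $\sqrt P$ with the largest distance of a function $y^\chi$ from its allowed subspace. Note also that $|2\cos\omega_i|\ge1/2$ and $\sin\omega_i\ge1/P$.

\medskip\noindent\emph{An approximate solution yields a clique.} Suppose $y\in\cS$ and $\|(D_U-H)y\|<\delta\|y\|$, where $\delta=P^{-C_0}$. We show that $G$ has an $M$-clique if the absolute constant $C_0\ge2$ is a large enough integer.

Scale $y$ so that $\|Hy\|=1$. Then $\|y\|\le2P$ and $Hy\in\cS$. Apply Lemma \ref{lem:test}(ii) in each fiber. It gives edges $W_x$ and numbers $\lambda(x)$ such that $Hy$ is at distance $\lesssim\delta$ from the function $\lambda(x)\one_{W_x}(c)$. By the first row of the table, $\lambda$ is at distance $\lesssim\delta$ from a constant. This constant has modulus at least $1/2$, because $\|Hy\|=1$. Writing $W=\bigcup_xW_x\times\{x\}$, we obtain
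\begin{equation}\label{eq:near}
\dist(\one_W,\cS)\lesssim\delta .
\end{equation}

Write $W_x=\{o(x)\pm b(x)\}$ with $o_0(x)\in\{0,1\}$. The functions $\one_W^\chi$ in the second and third rows determine the coordinates of $o(x)$. Each is at distance $\lesssim\delta$ from a constant, and its distinct values are at least $1/P$ apart. Hence $o(x)$ equals a single element $o$ outside a fraction $\lesssim\delta^2$ of the points $x$. Recenter the exceptional pairs at $o$. This preserves \eqref{eq:near}.

Put $\beta_i(x)=b_0(x)b_i(x)$, so that $\beta_i\beta_{i'}=b_ib_{i'}$. By the last two rows, there is $\varepsilon\lesssim\delta$ with the following properties. Each $\beta_i$ is within $\varepsilon$ of its projection $f_i$ onto the frequencies $F_i$. Each $\beta_i\beta_{i'}$ is within $\varepsilon$ of a function with spectrum in $F_{ii'}$.

For $u\in V_i$, let $a_u=\sum_{1\le|j|\le r}|\hat f_i(j\theta_u)|^2$. Then $\sum_{u\in V_i}a_u\ge1-\varepsilon^2\ge1/2$. By uniqueness of sums, the squared Fourier mass of $f_if_{i'}$ outside $F_{ii'}$ equals the left side below. By \eqref{eq:product},
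\[
\sum_{\substack{u\in V_i,\ u'\in V_{i'}\\ \text{not adjacent}}}a_ua_{u'}\le(2\sqrt\varepsilon+\varepsilon)^2\le9\varepsilon .
\]
Draw $u_i\in V_i$ independently, with probabilities proportional to $a_u$. The probability that some pair is not adjacent is at most $18M^2\varepsilon$. This is less than one for large $C_0$, since $M\le P$. So $G$ has an $M$-clique. None of these estimates depends on $r$ or $L$.

\medskip\noindent\emph{A clique yields an approximate solution.} Let $u_1,\dots,u_M$ be pairwise adjacent. Let $\mathrm{sq}:\Z_q\to\{\pm1\}$ equal $1$ exactly on $\{0,\dots,(q-1)/2\}$. Its mean is $1/q$, and its $j$-th Fourier coefficient has modulus at most $1/|j|$ for $1\le|j|<q/2$. Set
\[
b_0(x)=1,\qquad b_i(x)=\mathrm{sq}(\theta_{u_i}x),\qquad W_x=\{b(x),-b(x)\}.
\]
The function $b_i$ is within $\sqrt{3/r}$ of its projection onto the frequencies $j\theta_{u_i}$, $1\le|j|\le r$. The product of two such projections has spectrum in $F_{ii'}$. The table and \eqref{eq:product} therefore give $\dist(\one_W,\cS)\lesssim r^{-1/4}$.

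Let $U=W$ and $y^0=H^{-1}\one_W$. By Lemma \ref{lem:test}(i), $D_Uy^0=Hy^0=\one_W$. In particular $\sqrt2\le\|y^0\|\le2\sqrt2P$ and $\sum_{t\in U}y^0_t=2q$. Let $y$ be the projection of $y^0$ onto $\cS$. The projection commutes with $H$, so $\|y-y^0\|\lesssim r^{-1/4}$. Choose $r=(P^{C_1}/\sigma)^4$, with an absolute integer $C_1$ large enough that $\|y-y^0\|\le\sigma/10$. Then
\[
1\le\|y\|\le3P,\qquad\|(D_U-H)y\|\le\sigma/5,\qquad\sum_{t\in U}y_t\ge q .
\]
The Euclidean norm of $y$ is $\sqrt q\,\|y\|$, and $\delta\sqrt p\cdot3P\sqrt q\le q$. Hence the instance is $(\delta,\sigma)$-singular. Finally, $p=\poly(P,L,1/\sigma)$, which gives the stated construction time.
\end{proof}

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

\begin{proof}
We reduce from the clique problem, using Lemma \ref{lem:np} for (a) and Lemma \ref{lem:w1} for (b). In both lemmas $\delta$ is fixed before $\sigma$. Choose $\sigma=1/j$, where the integer $j$ satisfies
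\[
4\,\alpha(4j^2)\le\delta^2j/777 .
\]
In (a), such a $j$ can be taken polynomial in $1/\delta$, and hence in the size of the graph. In (b), it exists because $\alpha(\kappa)=o(\sqrt\kappa)$, and it can be computed from $M$ alone.

Apply Lemma \ref{lem:bridge}. The resulting system has $\kappa\le4j^2$, so $g_1/\alpha(\kappa)\ge4g_0$. In (a), the construction time, $\Phi$ and $1/g_0$ are polynomial in the size of the graph. In (b), they are bounded by a computable function of $M$ times such a polynomial.

An $\alpha$-approximation returns at least $4g_0$ if the clique exists, and at most $g_0$ otherwise. It therefore decides the clique problem.

Given an $\alpha$-competitive policy, choose a multiple $n$ of $2\ell$, of size $\poly(\ell,\Phi,1/g_0)$, such that $\Phi n^{-c}\le g_0$. Then $V_n/n\ge3g_0$ if the clique exists, and $V_n/n\le g_0$ otherwise. The average reward of one run has second moment at most $2v^2\le8$. By Chebyshev's inequality, $O(g_0^{-2})$ independent simulations distinguish the two cases with probability at least $3/4$. The policy reads at most $\Phi\cdot\poly(n)$ bits of its observations. These can be sampled with polynomial overhead and negligible total variation error.

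The clique problem is NP-complete, and it is W[1]-complete when parameterized by the clique size \cite{DF}. Both parts follow.
\end{proof}

\end{document}
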